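# A Short Proof of the Equivalence Theorem for Min Max Generalization in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the equivalence theorem of Fonteneau, Murphy, Wehenkel and Ernst. The theorem identifies the worst return over all Lipschitz environments that fit a sample with the value of a finite-dimensional program. Its difficulty lies in interpolating vector-valued data without increasing the Lipschitz constant. We do this by minimizing a quadratic function over a polytope: one optimality condition gives both the interpolation property and the Lipschitz bound, and no extension theorem is invoked. The original statement omits the convexity of the state space, which its proof uses. We show that the equality fails on every infinite compact state space that is not convex, and we determine what the program computes on an arbitrary compact state space.

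## 1 Introduction

In batch mode Reinforcement Learning (RL), decisions must be inferred from a fixed collection of transitions. When the state space is continuous, many environments explain these transitions equally well, and a sequence of actions that is good in one may be poor in another.

Fonteneau, Murphy, Wehenkel and Ernst [9] proposed to judge a sequence of actions by its worst return among the deterministic environments that fit the data and obey given Lipschitz bounds. Their main theorem [9, Theorem 1] replaces this minimization over functions by a minimization over finitely many states and rewards. One inequality is immediate. For the other, a feasible list of states and rewards must be turned into an environment defined everywhere, with the same Lipschitz constants.

The argument of [9] triangulates the data and interpolates affinely on each simplex, but this can increase the Lipschitz constant. It can be repaired by quoting Kirszbraun's extension theorem [11], which then carries all the difficulty. Here we prove the required extension property from scratch, with one minimization and two expansions of inner products.

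The statement also needs a correction. In [9] the state space is only assumed compact, although the proof treats convex combinations of states as states. With compactness alone the theorem is false. We prove it for every compact convex state space, with no further condition on the data, and we show that no other infinite compact state space can be allowed.

Section 2 reviews earlier proofs and Section 3 fixes the notation. Section 4 states the equivalence theorem, and Section 5 recovers the other guarantees of [9]. Section 6 gives two examples, Section 7 compares the proof with its predecessors, and Section 8 concludes. The whole proof of the equivalence theorem is in Appendices A and B.

## 2 Related work

The finite-dimensional program was shown to be NP-hard in [6], where the equivalence is quoted from [9]. Our reduction to one interpolation problem per action also comes from [9].

The interpolation result is Kirszbraun's theorem for finite data. Its standard proof adds one point at a time [16, 5]; Gutev [10] gives a recent simplified account. Other proofs build piecewise isometries [4, 1], or use Fitzpatrick functions and convex duality [15, 3].

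The closest works are [2] and [14]. Azagra, Le Gruyer and Mudarra [2] deduce an explicit extension from a $C^{1,1}$ extension theorem for jets. Taking their theorem as given, Murari, Furuya and Schönlieb [14] express this extension, for finite data, through the proximal map of a convex piecewise affine function. They also report an interpolation by successive proximal maps due to Goujon, which we know only from their description.

The map we construct is the one of [2, 14], in dual form (see Section 7). Our contribution is its direct verification. Within that verification, adding two optimality conditions is the classical argument showing that proximal maps are nonexpansive [12]. Convexifying a quadratic form along a graph is also the idea behind the Fitzpatrick functions of [15, 3].

## 3 Problem Statement

Let $\mathcal X\subset\mathbb R^d$ be a compact state space, $\mathcal U$ a finite action space and $T\ge1$ a horizon. All norms are Euclidean. Two constants $L_f,L_\rho\ge0$ are given, together with a sample $\{(x^l,u^l,r^l,y^l)\}_{l=1}^n$ in which every action occurs.

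A *compatible environment* is a pair of maps $f':\mathcal X\times\mathcal U\to\mathcal X$ and $\rho':\mathcal X\times\mathcal U\to\mathbb R$ such that:

- for every $u$, the map $f'(\cdot,u)$ is $L_f$-Lipschitz and $\rho'(\cdot,u)$ is $L_\rho$-Lipschitz;
- for every $l$, $f'(x^l,u^l)=y^l$ and $\rho'(x^l,u^l)=r^l$.

The true environment $(f,\rho)$ is unknown and is assumed to be compatible.

Fix $x\in\mathcal X$ and $\mathbf u=(u_0,\dots,u_{T-1})\in\mathcal U^T$. The *trajectory* of $(f',\rho')$ is the list $(x'_t,r'_t)_{t=0}^{T-1}$ given by
$$x'_0=x,\qquad x'_{t+1}=f'(x'_t,u_t),\qquad r'_t=\rho'(x'_t,u_t),$$
and its *return* is $\sum_t r'_t$. We write $J^{\mathbf u}(x)$ for the return of the true environment, and $L^{\mathbf u}(x)$ for the infimum of the returns of all compatible environments. The min max problem is to maximize $L^{\mathbf u}(x)$ over $\mathbf u$.

To cover non-convex state spaces, we define a *relaxed environment* by the same two conditions, but allow $f'$ to take values in the convex hull $\operatorname{conv}\mathcal X$. Its trajectory is defined provided that $x'_0,\dots,x'_{T-1}$ stay in $\mathcal X$. For convex $\mathcal X$, relaxed and compatible environments coincide.

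## 4 Reformulation of the min max problem

### 4.1 Interpolating finitely many observations

The only tool is the following form of Kirszbraun's theorem.

**Lemma 1 (Interpolation).** *Let $\Lambda\ge0$ and $m\ge1$. Let $a_1,\dots,a_m\in\mathbb R^d$ and $b_1,\dots,b_m\in\mathbb R^{d'}$ satisfy $\|b_i-b_j\|\le\Lambda\|a_i-a_j\|$ for all $i,j$. Then there is a $\Lambda$-Lipschitz map $F:\mathbb R^d\to\operatorname{conv}\{b_1,\dots,b_m\}$ with $F(a_i)=b_i$ for all $i$.*

Appendix A contains the proof. For $\Lambda=1$, the value $F(z)$ is the $b$-component of a minimizer of
$$\|a-2z\|^2+\|b\|^2+c\quad\text{over}\quad (a,b,c)\in\operatorname{conv}\big\{(a_i,\ b_i,\ \|a_i\|^2-\|b_i\|^2)\big\}_{i=1}^m .$$
The third coordinate is chosen so that, when $z=a_i$, the optimality condition at the $i$-th point is exactly the Lipschitz hypothesis for that point.

### 4.2 The finite-dimensional program

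Call a list $(\hat x_t,\hat r_t)_{t=0}^{T-1}\in(\mathcal X\times\mathbb R)^T$ *feasible* if $\hat x_0=x$ and
$$|\hat r_t-r^l|\le L_\rho\|\hat x_t-x^l\|,\qquad \|\hat x_{t+1}-y^l\|\le L_f\|\hat x_t-x^l\|\qquad\text{whenever }u^l=u_t, \tag{1}$$
$$|\hat r_t-\hat r_{t'}|\le L_\rho\|\hat x_t-\hat x_{t'}\|,\qquad \|\hat x_{t+1}-\hat x_{t'+1}\|\le L_f\|\hat x_t-\hat x_{t'}\|\qquad\text{whenever }u_t=u_{t'}. \tag{2}$$
As in [9], $\hat x_T$ is not a variable, so we omit the inequalities that mention it.

The feasible set is closed, it is bounded by (1), and it contains the true trajectory. Hence $\sum_t\hat r_t$ has a minimum on it, which we denote by $K^{\mathbf u}(x)$.

**Theorem 1 (Equivalence).** *For every compact $\mathcal X$, the feasible lists are exactly the trajectories of relaxed environments. In particular, if $\mathcal X$ is convex, then*
$$K^{\mathbf u}(x)=L^{\mathbf u}(x),$$
*and some compatible environment attains this value.*

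We prove this in Appendix B. One may instead read [9] as including a variable $\hat x_T\in\mathcal X$ with its constraints. For convex $\mathcal X$ the value is unchanged, because an environment realizing a feasible list supplies the admissible choice $\hat x_T=f'(\hat x_{T-1},u_{T-1})$.

### 4.3 The role of convexity

Theorem 1 gives $K^{\mathbf u}(x)\le L^{\mathbf u}(x)$ on every compact state space. Among infinite state spaces, it gives equality wherever a general equality is possible.

**Proposition 1 (Necessity of convexity).** *Let $\mathcal X\subset\mathbb R^d$ be compact, infinite and not convex. Then there is an instance on $\mathcal X$, with two actions and $T=2$, for which $K^{\mathbf u}(x)<L^{\mathbf u}(x)$.*

This is proved in Appendix C and is not needed for Theorem 1.

## 5 Lower bound on the return and convergence of the CGRL algorithm

The remaining results of [9] (Lemma 1 and Theorems 2 and 3 there) go back to [7, 8] and require no convexity. We include them for completeness.

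For a sequence of indices $\tau=(l_0,\dots,l_{T-1})$ with $u^{l_t}=u_t$, put $y^{l_{-1}}=x$ and
$$\delta_t=\|y^{l_{t-1}}-x^{l_t}\|,\qquad L_{Q_N}=L_\rho\sum_{i=0}^{N-1}L_f^i,\qquad B(\tau,x)=\sum_{t=0}^{T-1}\big(r^{l_t}-L_{Q_{T-t}}\delta_t\big).$$
Let $B^{\mathbf u}(x)=\max_\tau B(\tau,x)$. The CGRL algorithm of [8, 9] returns a sequence of actions that maximizes $B^{\mathbf u}(x)$. The sample sparsity is
$$\alpha^*=\max_{u\in\mathcal U}\ \sup_{z\in\mathcal X}\ \min_{l:\,u^l=u}\|z-x^l\|.$$

**Proposition 2 (Tightness and convergence).** *Let $C=2\sum_{N=1}^TL_{Q_N}$. For every $\mathbf u$,*
$$B^{\mathbf u}(x)\le L^{\mathbf u}(x)\le J^{\mathbf u}(x)\le B^{\mathbf u}(x)+C\alpha^*.$$
*If every non-optimal sequence falls short of the optimal return by more than $C\alpha^*$, then every maximizer of $B^{\mathbf u}(x)$ is optimal.*

The proof in Appendix D uses a scalar recursion in place of the state-action value functions of [9].

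## 6 Illustration

**Affine interpolation can increase the Lipschitz constant.** Let $\mathcal X$ be the triangle with vertices $a_1=(-1,0)$, $a_2=(1,0)$ and $a_3=(0,\frac12)$. Take one action, constant dynamics, $L_\rho=1$, $T=1$ and $x=a_3$. Sampling the reward $\max\{0,1-\|z-a_3\|\}$ at the vertices gives the values $0,0,1$.

The construction of [9, Appendix A] returns the function $(z_1,z_2)\mapsto2z_2$. Its Lipschitz constant is $2$, so it is not compatible. Along the altitude, Lemma 1 gives instead $F(0,s)=\min\{1,\frac7{10}+\frac45s\}$ for $0\le s\le\frac12$.

**Compactness alone is not enough.** Let $\mathcal X=[0,1]\cup[2,3]$, with one action, $f\equiv1$, $\rho\equiv0$, $L_f=2$, $L_\rho=1$, $T=2$ and $x=0$. The sample consists of the single transition from the state $1$.

The list $(\hat x_0,\hat r_0)=(0,-1)$, $(\hat x_1,\hat r_1)=(3,-2)$ is feasible, and it remains so if $\hat x_2=3$ is included. Thus $K^{\mathbf u}(x)\le-3$. A compatible $f'$ is continuous and fixes $1$, so it maps $[0,1]$ into $[0,1]$. On that interval every compatible reward is at least $-1$. Thus $L^{\mathbf u}(x)\ge-2$.

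## 7 Discussion

Once Lemma 1 is available, Theorem 1 is bookkeeping. Complete proofs should therefore be compared by how they obtain the lemma.

- The standard proof [16, 5, 10] solves a min max problem for one new point. It shows that the solution lies in the convex hull of the active data and bounds the optimal value by a double-sum identity. It then repeats this along a dense sequence and passes to the closure, or uses Zorn's lemma.
- The geometric proofs [4, 1] rebuild a piecewise isometry each time a data point is added.
- The convex-analytic proofs rest on Fenchel duality and monotone operator theory [15, 3], or on jet extension and the regularity of convex envelopes [2]. The derivation in [14] starts from [2].

Appendix A uses only that a polynomial attains its minimum on a polytope, and that its derivative there is nonnegative in every feasible direction. It defines the extension at all points at once, with no induction, limit of extensions or duality. The values lie in the convex hull by construction, and repeated or affinely dependent points need no special treatment.

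Finally, we identify our map with the earlier one, using the notation of Appendix A. By [14, Section 2], the extension of [2] at $z$ is twice the second block of $\operatorname{prox}_h(z,0)$, where
$$h(\xi,\eta)=\max_{(a,b,c)\in P}\Big\{\tfrac12\langle a,\xi\rangle-\tfrac12\langle b,\eta\rangle-\tfrac18c\Big\}.$$
Condition (3) says that $(a,b,c)$ attains this maximum at $(\xi,\eta)=(z-\frac a2,\frac b2)$. Then $(z,0)-(\xi,\eta)=(\frac a2,-\frac b2)$ is a subgradient of $h$ at $(\xi,\eta)$. Hence $\operatorname{prox}_h(z,0)=(\xi,\eta)$, and both extensions equal $b$. None of our proofs uses this identification.

## 8 Conclusions

The equivalence theorem of [9] follows from the first-order condition of one quadratic program. The same program evaluates, at any state, an environment that realizes a given feasible list. On an infinite compact state space, the equality holds for all instances exactly when the space is convex. On any compact state space, the finite-dimensional program gives the worst return over relaxed environments, and so remains a valid lower bound.

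## A Proof of Lemma 1

It suffices to treat $\Lambda=1$. For general $\Lambda$, interpolate the pairs $(\Lambda a_i,b_i)$ and precompose with $z\mapsto\Lambda z$.

Put $c_i=\|a_i\|^2-\|b_i\|^2$, and let $P$ be the convex hull of the points $(a_i,b_i,c_i)$. Call $(a,b,c)\in P$ *stationary for* $z\in\mathbb R^d$ if
$$2\langle a-2z,\,a'-a\rangle+2\langle b,\,b'-b\rangle+c'-c\ \ge\ 0\qquad\text{for all }(a',b',c')\in P. \tag{3}$$

- *Every $z$ has a stationary point.* Take a minimizer of $\|a-2z\|^2+\|b\|^2+c$ on the compact convex set $P$. The left side of (3) is the derivative of this function along the segment from the minimizer to $(a',b',c')$, so it is nonnegative.

- *The point $(a_i,b_i,c_i)$ is stationary for $a_i$.* The left side of (3) is affine in $(a',b',c')$, so it is enough to test the points $(a_j,b_j,c_j)$. There it equals
$$-2\langle a_i,a_j-a_i\rangle+2\langle b_i,b_j-b_i\rangle+c_j-c_i=\|a_i-a_j\|^2-\|b_i-b_j\|^2\ \ge\ 0 .$$

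- *If $(a,b,c)$ is stationary for $z$ and $(a',b',c')$ is stationary for $z'$, then $\|b-b'\|\le\|z-z'\|$.* Test each point against the other in (3) and add. The terms $c$ and $c'$ cancel, leaving
$$\|b-b'\|^2\le2\langle z-z',a-a'\rangle-\|a-a'\|^2=\|z-z'\|^2-\|(z-z')-(a-a')\|^2 .$$

Let $F(z)$ be the $b$-component of a stationary point for $z$. It exists by the first item, is unique by the third with $z'=z$, and lies in $\operatorname{conv}\{b_1,\dots,b_m\}$. The second item gives $F(a_i)=b_i$, and the third shows that $F$ is $1$-Lipschitz. ∎

## B Proof of Theorem 1

- *Trajectories are feasible.* Along the trajectory of a relaxed environment, (1) and (2) are the Lipschitz inequalities for $\rho'(\cdot,u_t)$ and $f'(\cdot,u_t)$ at the pairs of states $(x'_t,x^l)$ and $(x'_t,x'_{t'})$.

- *Feasible lists are trajectories.* Given a feasible list and an action $u$, consider the two nonempty sets of pairs
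$$\{(x^l,y^l):u^l=u\}\ \cup\ \{(\hat x_t,\hat x_{t+1}):u_t=u,\ t\le T-2\},$$
$$\{(x^l,r^l):u^l=u\}\ \cup\ \{(\hat x_t,\hat r_t):u_t=u\}.$$
They satisfy the hypothesis of Lemma 1 with $\Lambda=L_f$ and $\Lambda=L_\rho$ respectively. For two sample pairs, this holds because the true environment is compatible. For a sample pair and a list pair it is (1), and for two list pairs it is (2).

  Let $f'(\cdot,u)$ and $\rho'(\cdot,u)$ be the resulting interpolants, restricted to $\mathcal X$. The values of $f'$ lie in $\operatorname{conv}\mathcal X$, so $(f',\rho')$ is a relaxed environment. Since $\hat x_0=x$, $f'(\hat x_t,u_t)=\hat x_{t+1}$ for $t\le T-2$, and $\rho'(\hat x_t,u_t)=\hat r_t$ for all $t$, its trajectory is the given list.

If $\mathcal X$ is convex, relaxed environments are compatible. Then $K^{\mathbf u}(x)$ and $L^{\mathbf u}(x)$ minimize the same sum over the same nonempty compact set of lists. ∎

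## C Proof of Proposition 1

We use the Bunt–Motzkin theorem ([13]; see also [10, Section 3]): if every point of $\mathbb R^d$ has a unique nearest point in a given closed set, then that set is convex. Hence some $o\in\mathbb R^d$ has two distinct nearest points $p,q\in\mathcal X$. Put $D=\|q-p\|$. Since $\|q-o\|=\|p-o\|$, we have $2\langle q-p,o-p\rangle=D^2$.

As $\mathcal X$ is infinite and compact, it contains a point $s$ and a sequence $s_k\to s$ with $s_k\ne s$. After passing to a subsequence, the unit vectors $(s_k-s)/\|s_k-s\|$ converge and $\varepsilon_k=\|s_{k+1}-s\|/\|s_k-s\|$ tends to $0$. With $\Lambda_k=D/\|s_k-s\|$, this gives
$$\Lambda_k\|s_{k+1}-s\|=\varepsilon_kD,\qquad \Lambda_k^2\|s_k-s_{k+1}\|^2=D^2\big(1-2\varepsilon_k+o(\varepsilon_k)\big).$$
Let $Y_k$ be the set of $y\in\mathcal X$ for which some $w\in\mathcal X$ satisfies
$$\|w-p\|\le\Lambda_k\|s_{k+1}-s\|,\qquad\|y-w\|\le\Lambda_k\|s_k-s_{k+1}\|. \tag{4}$$
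This set is compact and contains $p$.

- *Some $Y_k$ does not contain $q$.* Otherwise, write the point $w$ associated with $q\in Y_k$ as $p+\varepsilon_kv_k$. The first inequality of (4) gives $\|v_k\|\le D$. Squaring the second gives $\langle v_k,q-p\rangle\ge D^2-o(1)$. Therefore $v_k\to q-p$.

  Since $p$ is a nearest point to $o$, we have $\|p+\varepsilon_kv_k-o\|\ge\|p-o\|$, that is, $2\langle v_k,o-p\rangle\le\varepsilon_k\|v_k\|^2$. In the limit $D^2\le0$, a contradiction.

- *The instance.* Fix such a $k$ and let $\gamma=\operatorname{dist}(q,Y_k)>0$. Take $\mathcal U=\{0,1\}$, $\mathbf u=(0,1)$, $x=s_k$, $L_f=\Lambda_k$ and $L_\rho=1$. Let $f\equiv p$, $\rho(\cdot,0)\equiv0$ and $\rho(y,1)=\|y-q\|$. Sample action $0$ at $s$ only, and action $1$ on a finite $\gamma/3$-net of $\mathcal X$.

  The list $(\hat x_0,\hat r_0)=(s_k,-\|s_k-s\|)$, $(\hat x_1,\hat r_1)=(q,0)$ is feasible, also with $\hat x_2=p$ included. Thus $K^{\mathbf u}(x)\le-\|s_k-s\|$.

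  In a compatible environment, $r'_0\ge-\|s_k-s\|$, and the choice $w=f'(s_{k+1},0)$ in (4) shows that $x'_1\in Y_k$. Comparison with a nearest point of the net gives $r'_1\ge\|x'_1-q\|-2\gamma/3\ge\gamma/3$. Hence $L^{\mathbf u}(x)\ge K^{\mathbf u}(x)+\gamma/3$. ∎

## D Proof of Proposition 2

Fix $\tau$ and a compatible environment, and put $e_t=\|x'_t-x^{l_t}\|$. Then $e_0=\delta_0$, and for $t\ge1$,
$$e_t\le\|x'_t-y^{l_{t-1}}\|+\delta_t\le L_fe_{t-1}+\delta_t .$$
Hence $e_t\le\sum_{j\le t}L_f^{t-j}\delta_j$, and
$$\Big|\sum_tr'_t-\sum_tr^{l_t}\Big|\le L_\rho\sum_te_t\le\sum_tL_{Q_{T-t}}\delta_t. \tag{5}$$

- By (5), every compatible return is at least $B(\tau,x)$. Since the true environment is compatible, $B^{\mathbf u}(x)\le L^{\mathbf u}(x)\le J^{\mathbf u}(x)$.

- As in [7, 8], choose the indices successively so that $x^{l_t}$ is nearest to $y^{l_{t-1}}$ among the sampled states with action $u_t$. Then every $\delta_t\le\alpha^*$. Applying (5) to the true environment gives $J^{\mathbf u}(x)\le B(\tau,x)+C\alpha^*\le B^{\mathbf u}(x)+C\alpha^*$.

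- If $\hat{\mathbf u}$ maximizes $B^{\mathbf u}(x)$ and $\mathbf u^*$ is optimal, then
$$J^{\hat{\mathbf u}}(x)\ge B^{\hat{\mathbf u}}(x)\ge B^{\mathbf u^*}(x)\ge J^{\mathbf u^*}(x)-C\alpha^*.$$
Under the stated gap condition, $\hat{\mathbf u}$ is therefore optimal. ∎
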